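# Sharp limits for stratification on the circle and on the interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** An integral is estimated by the mean of the integrand over $n$ dependent, uniformly distributed points. For smooth $f$, stratification gives the asymptotic variance $\frac1{12}n^{-3}\int f'^2$. An example of Golyandina and Nekrutkin asserts that, for periodic $f$, a negatively correlated sample lowers $1/12$ to $1/24$. We prove that the least constant that negatively correlated samples can achieve for all smooth periodic $f$ is $1/(6\sqrt6)$, and we construct samples attaining it. On the interval, stratification is shown to be exactly minimax for every $n$, among all unbiased equal-weight rules, on the Lipschitz and first-order Sobolev balls.

**Keywords and phrases:** Stratification, negative correlation, pair correlation function, minimax variance, joint mixability.

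---

## 1 Introduction

Consider the integral of a function $f\in\mathbf C^1([0,1])$ against the Lebesgue measure $\mu$, and its estimator

$$\xi_n(f)=\frac1n\sum_{i=1}^n f(\zeta_i).$$

If one point is drawn independently and uniformly from each interval $[(j-1)/n,j/n]$, the variance is

$$\mathbf D\xi_n(f)=\frac1{12n^3}\int_0^1f'^2\,dx+o(n^{-3}).\tag{1}$$

After a random permutation of the points, their pair distribution has the form

$$\mathcal L(\zeta_1,\zeta_2)=\frac n{n-1}\,\mu^{\otimes2}-\frac1{n-1}\,\nu_n\tag{2}$$

with a probability measure $\nu_n$. We call samples with property (2) *negatively correlated*. This is the remainder-free form of the expansion on which Golyandina and Nekrutkin (2000) base their reduction of bias and variance.

Their Example 5, "stratification without stratification", concerns $n$ points on the circle of length one, conditioned to be more than $1/2n$ apart. It states that $(\zeta_1,\zeta_2)$ is uniform on its support, so that (2) holds and $1/12$ becomes $1/24$ for periodic $f$. Uniformity is inferred there from rotation invariance, which gives only that the density depends on $\zeta_1-\zeta_2$. The example therefore leaves a question. Can negative correlation improve the constant in (1), and by how much?

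Our main result answers this question. The least constant that a sequence of negatively correlated samples can achieve for all smooth functions on the circle is

$$\kappa=\frac1{6\sqrt6}=\frac1{12}\sqrt{\frac23}=0.0680\ldots$$

The lower bound is Theorem 3.2, and the matching samples are constructed in Theorem 4.1. Thus stratification can be improved, by the factor $\sqrt{2/3}$ and no further within this class. In particular, for large $n$ no sample has the pair distribution stated in Example 5.

The optimal points do not simply avoid one another. In units of the mean spacing, their pair correlation function is

$$g_*(r)=\begin{cases}1/2,&0\le r<a,\\0,&a\le r<b,\\1,&r\ge b,\end{cases}\qquad a=1-\sqrt{2/3},\quad b=\frac{1+a}2.\tag{3}$$

On the interval there is no such gain. By Theorem 3.1, no negatively correlated sample improves on stratification for any bounded monotone integrand. Even with arbitrary dependence, no unbiased equal-weight rule improves on its worst-case variance over $\|f'\|_p\le1$. Section 4.2 gives these minimax values and extends the Lipschitz case to a class of nonlinear functionals.

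The order $n^{-3}$ and the use of random signs in lower bounds go back to Bahvalov (1964). Earlier exact optimality results known to us assume independent points. Webber (2019) and Li, Wang, Deng and Liu (2022) show that stratification along the values of $f$ minimizes the variance among resampling schemes with independent draws. Basak, Bect and Vazquez (2022) find the minimax variance $1/(4n^2)$ for bounded monotone functions among stratified rules. Theorem 3.1 dispenses with independence.

Constructing points with a prescribed pair correlation is the realizability problem; see Kuna, Lebowitz and Speer (2007). Their general existence theorem applies at small density. Likewise, Costin and Lebowitz (2004) realize the step function of Example 5 on the line up to covering fraction $1/e$, whereas that example needs $1/2$. Our construction has no such margin, since (3) is extremal. It uses a coupling theorem of Wang and Wang (2016), stated in Section 2. That theorem asserts existence, and we do not claim an efficient simulation algorithm.

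---

## 2 Negatively correlated samples

Let $(D,\mathcal B,\mu)$ be a probability space and $n\ge2$.

**Definition 2.1** A *sample* is an exchangeable vector $(\zeta_1,\dots,\zeta_n)$ with $\mathcal L(\zeta_i)=\mu$. Its empirical measure is $\xi_n$. The sample is *negatively correlated* if (2) holds with a probability measure $\nu_n$.

Every unbiased equal-weight rule becomes a sample after a random permutation. The measure $\nu_n$ in (2) is symmetric and has marginals $\mu$. Expanding $\mathbf E\,\xi_n(f)\xi_n(h)$ therefore gives, for bounded $f$ and $h$,

$$\operatorname{cov}\big(\xi_n(f),\xi_n(h)\big)=\frac1{2n}\int_{D^2}\big(f(x)-f(y)\big)\big(h(x)-h(y)\big)\,\nu_n(dx\,dy).\tag{4}$$

By *the circle* we mean $D=\mathbb R/\mathbb Z$ with Lebesgue measure and arc distance $\rho$. The *pair function* $g$ of a sample on the circle is defined by

$$\mathbf E\sum_{i<j}\phi\big(n\rho(\zeta_i,\zeta_j)\big)=n\int_0^{n/2}\phi(r)g(r)\,dr$$

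for bounded measurable $\phi$. Put $c=1-g$. Under (2) the pair function exists, and $2c$ is the density of $n\rho(x,y)$ under $\nu_n$. Hence

$$0\le c\le1,\qquad\int_0^{n/2}c\,dr=\frac12.$$

For every integer $k\ne0$, formula (4) yields

$$\mathbf E\big|\xi_n(e^{2\pi ikx})\big|^2=\frac4n\int_0^{n/2}\sin^2\frac{\pi kr}n\;c(r)\,dr\le\frac2n.\tag{5}$$

For $c_*=1-g_*$, the relation $(1-a)^2=2/3$ gives

$$\int c_*=b-\frac a2=\frac12,\qquad\int rc_*=\frac{b^2}2-\frac{a^2}4=\frac16,\qquad\int r^2c_*=\frac{b^3}3-\frac{a^3}6=\kappa.\tag{6}$$

We shall need the following theorem; see also Wang (2015, Section 2.2(e)).

**Lemma 2.1** (Wang and Wang (2016)) *Consider finitely many distributions with nonincreasing densities on their supports $[0,l_i]$ and with means $m_i$. They admit a coupling with constant sum if and only if*

$$\max_il_i\le\sum_im_i\le\sum_il_i-\max_il_i.$$

---

## 3 General results

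Put $\psi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$. For an indicator $w$, the next inequality is that of Yamada (1961).

**Lemma 3.1** *For every sample and every bounded measurable $w$,*

$$n^2\,\mathbf D\xi_n(w)\ge\psi\Big(n\int w\,d\mu\Big)-n\int\psi(w)\,d\mu.$$

*If equality holds, then almost surely at most one of the numbers $w(\zeta_i)$ is not an integer.*

**Proof.** Let $Z=\sum_iw(\zeta_i)$. The function $t^2+\psi(t)$ interpolates $t^2$ linearly between the integers, so it is convex. Jensen's inequality gives $\mathbf DZ\ge\psi(\mathbf EZ)-\mathbf E\psi(Z)$.

For $x,y\in[0,1)$, the difference $\psi(x)+\psi(y)-\psi(x+y)$ equals $2xy$ if $x+y\le1$, and $2(1-x)(1-y)$ otherwise. Hence $\psi(Z)\le\sum_i\psi(w(\zeta_i))$, strictly if two of the $w(\zeta_i)$ are not integers. ∎

Let $U_j$ be independent and uniform on $((j-1)/n,j/n)$. For a bounded measurable $f$ with quantile function $f^*$, put

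$$V_n(f)=\frac1{n^2}\sum_{j=1}^n\mathbf Df^*(U_j).$$

This is the variance obtained by stratifying along the values of $f$.

**Theorem 3.1** *Let $f$ be bounded and measurable on $D$.*

1. *For every sample there is a $1$-Lipschitz function $\varphi$ with $\mathbf D\xi_n(\varphi\circ f)\ge V_n(f)$.*
2. *For every negatively correlated sample, $\mathbf D\xi_n(f)\ge V_n(f)$.*

**Proof.** Let $t_j=f^*(j/n)$, with one-sided limits for $j=0,n$. Put

$$\varphi_j(t)=\min\{\max\{t,t_{j-1}\},t_j\}-t_{j-1}.$$

We claim that

$$n^2\,\mathbf D\xi_n(\varphi_j\circ f)\ge\mathbf Df^*(U_j).\tag{7}$$

This is trivial if $t_j=t_{j-1}$. Otherwise set

$$w=\frac{\varphi_j\circ f}{t_j-t_{j-1}},\qquad v=\frac{f^*(U_j)-t_{j-1}}{t_j-t_{j-1}}\in[0,1].$$

In the quantile representation, $w$ equals $0$ on the strata before the $j$-th and $1$ on those after it. Thus $n\int w\,d\mu=n-j+\mathbf Ev$ and $n\int\psi(w)\,d\mu=\mathbf E[v(1-v)]$. Lemma 3.1 gives $n^2\mathbf D\xi_n(w)\ge\mathbf Dv$, which is (7).

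1. Each function $\varphi=\sum_j\pm\varphi_j$ is $1$-Lipschitz. The average of $\mathbf D\xi_n(\varphi\circ f)$ over all choices of signs is $\sum_j\mathbf D\xi_n(\varphi_j\circ f)\ge V_n(f)$.

2. Almost everywhere, $f=t_0+\sum_j\varphi_j\circ f$. The functions $\varphi_j$ are nondecreasing, so by (4) the variables $\xi_n(\varphi_j\circ f)$ have nonnegative covariances. Summing (7) completes the proof. ∎

We turn to the circle, where the strata have no preferred position. Given $n$ points, multiply their coordinates by $n$, order them as $x_1\le\dots\le x_n$, and set $x_{j+n}=x_j+n$. Write

$$x_j=j+\theta+e_j,\qquad\sum_{j=1}^ne_j=0.$$

Let $r_{ij}$ be the arc distances on the circle of length $n$. Put $s=a+b=0.775\ldots$ and

$$q(r)=\begin{cases}ab-sr,&r\le0,\\(a-r)(b-r),&0\le r\le a,\\0,&r\ge a,\end{cases}\qquad\Phi(e)=\frac12q(1-2\|e\|)-s\|e\|^2,$$

where $\|e\|$ is the distance from $e$ to $\mathbb Z$. The function $q$ is nonnegative, convex and $s$-Lipschitz. The identity in the next lemma is a form of the formula for the statistic $U^2$ of Watson (1961).

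**Lemma 3.2** *For every configuration,*

$$\sum_{i<j}r_{ij}\Big(1-\frac{r_{ij}}n\Big)=\frac{n(n^2-1)}{12}-\sum_je_j^2,\tag{8}$$

$$\sum_{i<j}q(r_{ij})\le\sum_j\big(se_j^2+\Phi(e_j)\big).\tag{9}$$

**Proof.** The numbers $m+e_{j+m}-e_j$, for $1\le j\le n$ and $1\le m<n$, list both arc lengths of every pair. The function $r(1-r/n)$ takes the same value on the two arcs. On expanding half its sum over this list, the terms linear in $e$ cancel for each $m$, and (8) follows.

By convexity,

$$q(m+e_{j+m}-e_j)\le\tfrac12q(m+2e_{j+m})+\tfrac12q(m-2e_j).$$

Since $q(m+2|e|)=0$, the left side of (9) is at most $\sum_jQ(|e_j|)$, where $Q(e)=\frac12\sum_{m\ge1}q(m-2e)$. It remains to show that, for $e\ge0$,

$$Q(e)\le s(e^2-\|e\|^2)+\tfrac12q(1-2\|e\|).$$

For $e\le1/2$ this is an equality.

For $e=1/2+t$ with $0\le t\le0.4$, only $m=1$ contributes, because $a<0.2$. The left side is $ab/2+st$. The right side is $2st+q(2t)/2$, and $q(2t)\ge ab-2st$.

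For $e\ge0.9$, use $q(r)\le s(a-r)_+$ and convexity of the positive part:

$$Q(e)\le\frac s2\int_{1/2}^\infty(2e+a-x)_+\,dx=s\Big(e+\frac a2-\frac14\Big)^2\le s(e-0.158)^2\le s\Big(e^2-\frac14\Big).$$

This suffices, since $\|e\|\le1/2$ and $q\ge0$. ∎

**Theorem 3.2** *There is an absolute constant $C$ such that every negatively correlated sample on the circle satisfies*

$$\mathbf D\xi_n(f)\ge\frac{\kappa-Cn^{-1/2}}{n^3}\int_0^1f'^2\,dx$$

*for at least one of the functions $f=\cos2\pi x$ and $f=\sin2\pi x$.*

**Proof.** The function $\Phi$ is periodic and Lipschitz, so its Fourier coefficients are absolutely summable. Moreover,

$$\Big|\frac1n\sum_je^{2\pi ime_j}\Big|=\big|\xi_n(e^{2\pi imnx})\big|,$$

whatever the value of $\theta$. By (5),

$$\mathbf E\,\frac1n\sum_j\Phi(e_j)=\int_0^1\Phi+O(n^{-1/2})=\frac12\int_0^aq-\frac s{12}+O(n^{-1/2}).$$

All implied constants in this proof are absolute. Since $\int_0^{n/2}r(1-r/n)\,dr=n^2/12$, identity (8) gives

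$$\mathbf E\,\frac1n\sum_je_j^2=\int r\Big(1-\frac rn\Big)c\,dr-\frac1{12}\le\int rc\,dr-\frac1{12}.$$

The expectation of the left side of (9) is $n\int_0^aq(1-c)\,dr$. Combining these facts with (6), we obtain

$$\int(q+sr)\,c\,dr\ge\frac12\int_0^aq+\frac s6-O(n^{-1/2})=\int(q+sr)\,c_*\,dr-O(n^{-1/2}).\tag{10}$$

Let $w(r)=r^2$ for $0\le r\le b$ and $w(r)=sr-ab$ for $r\ge b$. Then

$$w(r)=q(r)+sr-ab+(r-a)(r-b)\mathbf 1_{[a,b]}(r).$$

The last term is nonpositive, and $c\le1=c_*$ on its support. Also $\int c=\int c_*$. Hence (10) implies

$$\int wc\,dr\ge\int wc_*\,dr-O(n^{-1/2})=\kappa-O(n^{-1/2}).$$

Finally, $\big(\frac n\pi\sin\frac{\pi r}n\big)^2\ge w(r)-O(n^{-2})$ on $[0,n/2]$. For $r\le2$ this follows from $r^2\ge w(r)$. For $r\ge2$ the left side is at least $4r^2/\pi^2\ge sr$.

By (5) with $k=1$, the sum of the two variances is therefore at least $4\pi^2n^{-3}(\kappa-O(n^{-1/2}))$. Each of the two integrals $\int f'^2$ equals $2\pi^2$. ∎

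Some restriction on the dependence is needed here: a randomly rotated regular grid integrates both functions exactly.

---

## 4 Stratification

### 4.1 An optimal scheme on the circle

The proof of Theorem 3.2 suggests the scheme. There should be one point in each of $n$ equal cells, and very close points should lie symmetrically about a cell boundary. The main task is to make the pair function exactly $1$ beyond $b$.

Let $n\ge12$, and put

$$\ell=1/a=3+\sqrt6,\qquad\omega=\ell-5=0.449\ldots$$

Then $\ell^2=6\ell-3$ and $2<1/\omega<2.23$. Stretch the circle so that it consists of $n$ cells of length $2\ell$. The distances $a$ and $b$ become $2$ and $\ell+1$.

For real $r$ and integer $k$, define the probability densities

$$I_r=\mathbf 1_{[r,r+1)},\qquad J_r=\omega^{-1}\mathbf 1_{[r,r+\omega)},\qquad T_k=I_0*I_{k-1},\qquad S_k=I_0*J_{k-1}.$$

The means of $T_k$ and $S_k$ are $k$ and $k-(1-\omega)/2$. Define also two functions with zero integral, supported in $[0,\ell]$:

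$$d_+=I_0-I_1,\qquad d_-=I_0-I_1+\tfrac16(J_5-J_2).$$

**Signs.** Give the cells independent fair signs $\sigma_j=\pm$. If $n$ is odd, choose one cell at random and condition the other $n-1$ signs to have product $+1$. In either case any $n-2$ signs are independent, and the law is invariant under cyclic shifts and under reversal of all signs.

A cell with sign $+$ has its point in its right half, and the point *faces* the next cell. A cell with sign $-$ has its point in its left half, and the point faces the previous cell. The *depth* $t\in[0,\ell]$ of a point is its distance from the cell it faces. Two points facing each other's cells form a *couple*. All other points are *single*.

**Links.** If the signs are not all equal, each maximal run of equal signs contains one coupled point, at one end. Starting from that end, link its single points in consecutive disjoint pairs. A run of even length leaves one single point at its other end. If two leftover points are adjacent, link them too; their signs are $(-,+)$. If all signs are equal, form $\lfloor n/2\rfloor$ disjoint links of adjacent points, starting from a random cell.

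Let $p$ be the probability that two given adjacent cells are linked and have signs $(+,+)$. The probability for $(-,-)$ is the same. Let $p'$ be the probability for $(-,+)$.

**Lemma 4.1** *We have $p\ge1/12$ and $p'\ge25/1024$.*

**Proof.** A run of length $k$ contains one link for each $r\ge1$ with $2r+1\le k$. Therefore

$$p=\sum_{r=1}^{\lfloor n/2\rfloor-1}\mathbf P(\sigma_0=-,\ \sigma_1=\dots=\sigma_{2r+1}=+)+\frac{\lfloor n/2\rfloor}n\,\mathbf P(\sigma\equiv+).$$

For even $n$ the summands are $4^{-r-1}$, and $p=\frac1{12}+\frac16\,2^{-n}$. For odd $n$ the last summand is multiplied by $1-1/n$, and $\mathbf P(\sigma\equiv+)=2^{1-n}$. Then $p=\frac1{12}+(\frac13-\frac3n)2^{-n}$.

A $(-,+)$ link occurs whenever both adjoining runs have length $2$ or $4$. This event involves at most ten signs and has probability $\frac14(\frac14+\frac1{16})^2$. ∎

The links will correct the pair function at distances exceeding one cell. Put

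$$X=\begin{pmatrix}-1&2&7&-8\\-4&1&-1&4\\-8&0&0&8\\6&-4&-2&0\\0&0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&2&-3&0\\1&0&0&-1\\1&0&0&-1\\1&0&0&-1\\3&-1&-1&-1\end{pmatrix},$$

and define

$$\Gamma(t,t')=\frac1{12}\sum_{i=1}^5\sum_{j=1}^4\big(X_{ij}I_i(t)+Y_{ij}J_i(t)\big)I_j(t'),$$

$$\Gamma'(t,t')=-\frac1{24}\sum_r(J_r-J_{r+1})(t)\,(I_{3+\omega-r}-I_{5+\omega-r})(t'),$$

where $r$ runs over $1,\ 1+\omega,\ 1+2\omega,\ 1+3\omega$. Finally, let

$$W=\tfrac16\big(9T_{-1}+11T_{-2}-8T_{-3}+S_{-1}-4S_{-2}\big).$$

This function is supported in $[-4,0]$.

**Lemma 4.2** 1. *The functions*

$$\frac1{\ell^2}\Big[(1-d_\sigma(t))(1-d_\sigma(t'))+\frac{\Gamma(t,t')}{4p}\Big],\qquad\sigma=\pm,\tag{11}$$

$$\frac1{\ell^2}\Big[(1-d_-(t))(1-d_+(t'))+\frac{\Gamma'(t,t')}{4p'}\Big]\tag{12}$$

*are probability densities on $[0,\ell]^2$. The terms $\Gamma$ and $\Gamma'$ do not affect their marginals.*

2. *The image of $2\Gamma$ under $(t,t')\mapsto t-t'$ and the image of $\Gamma'$ under $(t,t')\mapsto2\ell-t-t'$ have total density*

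$$W-T_1-2T_2+T_3+\tfrac16(2S_4+S_5+S_6-S_7).\tag{13}$$

**Proof.** 1. The rows of $X$ and of $Y$ sum to zero, as do the columns of $X+Y$. So $\Gamma$ has zero marginals. The same is evident for $\Gamma'$.

On $[i,i+1)\cap[0,\ell]$, $1\le i\le5$, we have $1-d_\sigma\ge h_i$ with $h=(2,1,1,1,0.62)$. Inspection of the matrices shows that both $X_{ij}$ and $X_{ij}+Y_{ij}/\omega$ are at least $-4h_ih_j$. Since $48p\ge4$, (11) is nonnegative.

The negative terms of $\Gamma'$ occupy eight rectangles. Four lie in $t+t'<5$ and four in $t+t'>6$. Within each group their $t$-ranges are disjoint. Hence

$$\Gamma'\ge-\frac1{24\omega}>-\frac{25}{256}\ge-4p'.$$

The support of $\Gamma'$ lies in $[1,5)\times[1,\ell]$, where the product in (12) is at least $1$.

2. The first map sends $I_i\otimes I_j$ to $T_{i-j}$ and $J_i\otimes I_j$ to $S_{i-j}$. The diagonal sums of the matrices are:

| $i-j$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
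|---|---|---|---|---|---|---|---|---|
| $X$ | $-8$ | $11$ | $9$ | $0$ | $-6$ | $-12$ | $6$ | $0$ |
| $Y$ | $0$ | $-4$ | $1$ | $0$ | $0$ | $0$ | $0$ | $3$ |

So the first image is $W-T_1-2T_2+T_3+\frac12S_4$. Since $2\ell=10+2\omega$, the second map sends $J_u\otimes I_v$ to $S_{10+\omega-u-v}$. The second image is therefore $\frac16(-S_4+S_5+S_6-S_7)$. ∎

The couples will supply what is missing at distances below one cell. Put $A=2-d_+-d_-$ on $[0,\ell]$, and

$$G(x)=\int_{x-\ell}^\ell A(t)\,dt-W(x-2\ell),\qquad\ell+1\le x\le2\ell,\tag{14}$$

with $G=0$ elsewhere.

**Lemma 4.3** *There is a random vector $(t,t')$ in $[0,\ell]^2$, with marginal densities $(1+d_+)/\ell$ and $(1+d_-)/\ell$, such that $t+t'$ has density $(\ell\,\mathbf 1_{[0,2)}+G)/\ell^2$.*

**Proof.** We first show that $G$ decreases on $[\ell+1,2\ell]$. For $1-\ell<z<0$ we have $G'(2\ell+z)=-A(\ell+z)-W'(z)$ almost everywhere, and

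$$-6W'=9I_{-1}+2I_{-2}-19I_{-3}+8I_{-4}+J_{-1}-5J_{-2}+4J_{-3}.$$

For $z<-\omega$,

$$-6W'(z)\le9+1/\omega<12\le6A(\ell+z).$$

For $z\ge-\omega$,

$$-6W'(z)=9<12-1/\omega=6A(\ell+z).$$

Thus $G$ decreases strictly to $G(2\ell)=0$.

Next we compute its mass and first moment. Direct integration gives

$$\int A=2\ell,\qquad\int tA=\ell^2+\tfrac32,\qquad\int t^2A=\tfrac23\ell^3-\tfrac12\ell+3,$$

$$\int W=\tfrac32,\qquad\int zW=\tfrac14(6-\ell).$$

Since $A=0$ on $[0,1)$,

$$\int G=\int(t-1)A-\tfrac32=\ell(\ell-2),$$

$$\int xG=\tfrac12\int\big((\ell+t)^2-(\ell+1)^2\big)A-3\ell-\tfrac14(6-\ell)=\tfrac43\ell^3-2\ell^2-\tfrac52\ell.$$

The relation $\ell^2=6\ell-3$ turns the last expression into

$$\int xG=\ell^3-\tfrac72\ell=\ell\int_2^\ell t\,(2+d_++d_-)\,dt.\tag{15}$$

Let $t,t'$ have the nondecreasing densities $(1+d_\pm)/(\ell-2)$ on $[2,\ell]$, and let $x$ have density $G/(\ell(\ell-2))$. The variables $\ell-t$, $\ell-t'$ and $x-\ell-1$ have nonincreasing densities on $[0,\ell-2]$, $[0,\ell-2]$ and $[0,\ell-1]$. By (15), their means sum to $\ell-1$, which is less than $2(\ell-2)$. Lemma 2.1 gives a coupling with $t+t'=x$.

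Use this coupling with probability $1-2/\ell$. With probability $2/\ell$, take $t=t'$ uniform on $[0,1]$. Since $1+d_\pm$ equals $2$ on $[0,1)$ and $0$ on $[1,2)$, the mixture has the required properties. ∎

**Theorem 4.1** *For every $n\ge12$ there is a rotation-invariant, negatively correlated sample on the circle with pair function $g_*$.*

**Proof.** Given the signs and links, choose the depths independently for different couples, links and unlinked single points, as follows.

- A couple has the law of Lemma 4.3, with $t$ the depth of its $+$ point.
- A link with equal signs has density (11), with $t$ the depth of the point that faces the other's cell.
- A $(-,+)$ link has density (12).
- An unlinked single point with sign $\sigma$ has density $(1-d_\sigma)/\ell$.

A point with sign $\sigma$ then has depth density $(1+d_\sigma)/\ell$ if it is coupled and $(1-d_\sigma)/\ell$ if it is single. The sign of the cell it faces decides between these cases. So every point is uniform in its cell.

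Let $R(x)$ be $4\ell^2$ times the sum, over $k\ge1$, of the densities of the forward distance from the point of cell $0$ to that of cell $k$. For $x\le\ell n$ we have $R(x)=2\ell\,g(x/2\ell)$. Hence we must prove that, in this range,

$$R=\ell\ \text{ on }[0,2),\qquad R=0\ \text{ on }[2,\ell+1),\qquad R=2\ell\ \text{ on }[\ell+1,\ell n].\tag{16}$$

The values $k\ge n-2$ do not contribute there.

First omit the terms $\Gamma$ and $\Gamma'$. Each pattern of signs of cells $0$ and $k$ has probability $1/4$. If the two points face two further, distinct cells, their depths are independent and uniform. The remaining cases are these:

| $k$ | signs | distance | joint density of the depths |
|---|---|---|---|
| $1$ | $(+,-)$ | $t+t'$ | law of Lemma 4.3 |
| $1$ | $(\sigma,\sigma)$ | $2\ell+t-t'$ | $(1-d_\sigma(t))/\ell^2$ |
| $2$ | $(+,-)$ | $2\ell+t+t'$ | $(1-d_+(t)d_-(t'))/\ell^2$ |

In the last row exactly one of the two points is coupled, according to the middle sign. Averaging $(1\pm d_+(t))(1\mp d_-(t'))$ gives the stated density.

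Restoring $\Gamma$ and $\Gamma'$ changes only the joint laws of linked points. By the normalizations in (11) and (12), it adds the function (13), evaluated at $z=x-2\ell$, to $R(x)$.

*Distances $x=2\ell+z$ with $z\ge0$.* Independent uniform points in the cells would give $R=2\ell$ here. The second and third rows of the table change this by

$$\int_0^z(d_++d_-)-(d_+*d_-)(z).$$

The two terms are

$$\int_0^z(d_++d_-)=2T_1-\tfrac16(S_3+S_4+S_5),$$

$$d_+*d_-=T_1-2T_2+T_3+\tfrac16(-S_3+S_4+S_6-S_7).$$

Their difference is

$$T_1+2T_2-T_3-\tfrac16(2S_4+S_5+S_6-S_7).$$

As $W(z)=0$, the function (13) cancels it exactly.

*Distances $x<2\ell$.* Only the first two rows and $W$ contribute:

$$R(x)=\ell\,\mathbf 1_{[0,2)}(x)+G(x)+\int_0^{(x-\ell)_+}A(t)\,dt+W(x-2\ell).$$

The last three terms vanish for $x<\ell+1$, because $A=0$ on $[0,1)$ and $2\ell-4>\ell+1$. For $x\ge\ell+1$ they sum to $\int A=2\ell$ by (14). This proves (16).

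Now rescale the circle, rotate it uniformly and permute the points at random. The resulting sample has pair density $\frac n{n-1}g_*(n\rho(x,y))$. Since $g_*\le1$, it is negatively correlated. ∎

**Corollary 4.1** *For the samples of Theorem 4.1 and every absolutely continuous $f$ on the circle with $f'\in L^2$,*

$$n^3\,\mathbf D\xi_n(f)\le\kappa\int f'^2,\qquad\lim_{n\to\infty}n^3\,\mathbf D\xi_n(f)=\kappa\int f'^2.$$

*If $\kappa'<\kappa$, no sequence of negatively correlated samples satisfies $\limsup n^3\mathbf D\xi_n(f)\le\kappa'\int f'^2$ for all smooth $f$ on the circle.*

**Proof.** By (4) and rotation invariance,

$$\mathbf D\xi_n(f)=\frac1n\int_0^bc_*(r)\,\|f(\cdot+r/n)-f\|_2^2\,dr.$$

The squared norm is at most $(r/n)^2\|f'\|_2^2$, and after multiplication by $n^2$ it tends to $r^2\|f'\|_2^2$. Now use (6). The last assertion follows from Theorem 3.2. ∎

### 4.2 Examples on the interval

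Let $D=[0,1]$ with Lebesgue measure. The samples below are arbitrary; negative correlation is not assumed.

**Example 1. Lipschitz and Sobolev balls.** *For every $n$ and $1\le p\le\infty$, the stratified points $U_1,\dots,U_n$ minimize $\sup\{\mathbf D\xi_n(f):\|f'\|_p\le1\}$ among all samples. The minimum equals*

$$\frac1{12n^3}\quad(p=\infty),\qquad\frac1{\pi^2n^3}\quad(p=2),\qquad\frac1{4n^2}\quad(p=1).$$

Given an absolutely continuous $f$, put $h(x)=\int_0^x|f'|$. The increments of $h$ dominate those of $f$, so the stratified variance of $f$ is at most $V_n(h)$. For any sample, Theorem 3.1 supplies $\varphi$ with $\mathbf D\xi_n(\varphi\circ h)\ge V_n(h)$. Since $|(\varphi\circ h)'|\le|f'|$, this proves minimaxity.

The three values follow from the sharp bounds

$$\mathbf Df(U_j)\le\frac{\|f'\|_\infty^2}{12n^2},\qquad\mathbf Df(U_j)\le\frac1{\pi^2n}\int f'^2,\qquad\mathbf Df(U_j)\le\frac14\Big(\int|f'|\Big)^2,$$

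where the integrals are over the $j$-th stratum. The middle one is the Poincaré inequality.

For $p=\infty$, a minimax sample must give equality in (7) for $f(x)=x$ and every $j$. By Lemma 3.1, it then has exactly one point in each stratum almost surely.

**Example 2. Nonlinear functionals.** For a signed measure $\eta$ of total mass zero, let $\|\eta\|_K$ be the supremum of $\int f\,d\eta$ over $1$-Lipschitz $f$. Let $\mathcal F$ consist of the three times continuously Fréchet differentiable functionals on finite signed measures that satisfy

$$|\partial^kF(\nu;\eta_1,\dots,\eta_k)|\le\|\eta_1\|_K\cdots\|\eta_k\|_K,\qquad k=1,2,3,$$

for all probability measures $\nu$ and all $\eta_i$ of mass zero. Write $m_0(F)=\mathbf EF(\xi_n)-F(\mu)$ and $s_0^2(F)=\mathbf E(F(\xi_n)-F(\mu))^2$. *Then every sample satisfies*

$$\sup_{F\in\mathcal F}|m_0(F)|\ge\frac1{24n^3},\qquad\sup_{F\in\mathcal F}s_0^2(F)\ge\frac1{12n^3},$$

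*and stratification attains both bounds up to $O(n^{-5})$.*

For the lower bounds, Theorem 3.1 gives a $1$-Lipschitz $f$ with $\int f\,d\mu=0$ and $\mathbf D\xi_n(f)\ge1/(12n^3)$. As $|f|\le1$, the functionals $\frac12(\int f\,d\nu)^2$ and $\int f\,d\nu$ belong to $\mathcal F$. They give the two inequalities.

For stratification, pass from $\mu$ to $\xi_n$ by adding the independent increments $\eta_j=(\delta_{U_j}-\mathcal L(U_j))/n$ one at a time. All intermediate measures are probability measures, and $\|\eta_j\|_K\le1/(2n^2)$. Let $U_j'$ be an independent copy of $U_j$.

In Taylor's formula for the $j$-th step, the linear term has mean zero. The quadratic term has mean

$$\frac1{4n^2}\,\mathbf E\,\partial^2F\big(\nu;\ \delta_{U_j}-\delta_{U'_j},\ \delta_{U_j}-\delta_{U'_j}\big),$$

where $\nu$ is the current measure. Since $\mathbf E(U_j-U_j')^2=1/(6n^2)$, this is at most $1/(24n^4)$ in absolute value. The remainder is at most $1/(48n^6)$. Hence

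$$|m_0(F)|\le\frac1{24n^3}+\frac1{48n^5}.$$

Replacing $U_j$ by $U_j'$ changes $F(\xi_n)$ by at most $|U_j-U_j'|/n$. The Efron–Stein inequality gives $\mathbf DF(\xi_n)\le1/(12n^3)$, and so $s_0^2(F)\le1/(12n^3)+m_0^2(F)$.
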